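# Certifying Risks with Localized PAC-Bayes Bounds: A Short Proof via Risk Shells

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk certificate for a neural network must be computable from finitely many forward passes. Dong (NeurIPS 2025) states such a certificate: a localized PAC-Bayes bound in which risks and a partition function are replaced by Monte Carlo and mini-batch estimates. The published argument takes Catoni's two-sided localization, rounds two parameters to grids, and then corrects each estimate. We give a shorter proof that uses a single prior, which spreads its mass evenly over geometric shells of the population risk. The ordinary PAC-Bayes bound applies to this prior, and Jensen's inequality bounds each shell's mass by the sampled partition function, for all localization strengths at once. We obtain the theorem with its stated constants, simultaneously over its whole parameter range.

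## 1 Introduction

Anyone who deploys a trained network wants a bound on its error on future inputs, and a way to check that the bound is correct. PAC-Bayes theory [1] supplies such bounds in terms of the divergence $\mathrm{KL}(\rho\|\pi)$ between a learned distribution $\rho$ and a prior $\pi$. Catoni's localization [2, 3] lowers this charge by adding the nonpositive term $\log\pi[e^{-\xi\lambda r_S}]$, where $r_S$ is the training risk. The main theorem of Dong [4, Theorem 3.1] replaces the expectations in that bound by sample averages and allows $\lambda$ and $\xi$ to be tuned.

We prove Dong's theorem without passing through Catoni's localized bound. The idea is that a set of prior mass $w$, whose members have risk at most $u$, contributes at least $we^{-su}$ to the partition function at every inverse temperature $s$. We therefore cut the parameter space into shells of comparable risk and estimate two numbers for each shell, its mass and its mean loss. Neither number depends on $s$.

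Our contributions are (i) a three-step proof that needs no Gibbs distribution, no reverse PAC-Bayes inequality and no grid for $\xi$, (ii) a justification of the constants and parameter range as stated, which the published argument does not fully supply, and (iii) a slightly sharper bound for mini-batches drawn without replacement.

## 2 PAC-Bayes Preliminaries and Notation

Let $S=(z_1,\dots,z_N)$ be i.i.d. from $P$, and let $\ell(\theta;z)\in[0,1]$ be a measurable loss. Write
$$R(\theta)=\mathbf E_{z\sim P}\,\ell(\theta;z),\qquad r_S(\theta)=\frac1N\sum_{i=1}^N\ell(\theta;z_i),\qquad \rho[f]=\int f\,d\rho .$$
Fix a prior $\pi$, sample sizes $K,M,m$, and $\epsilon,\alpha,\zeta\in(0,1)$. The grids of [4] are
$$\Lambda=\{2N\zeta^k:0\le k\le\lfloor\log_{1/\zeta}2N\rfloor\},\qquad \Xi=\{\alpha^k:1\le k\le\lfloor\log_{1/\alpha}N\rfloor\}.$$
Put $I=|\Lambda|$ and $J=|\Xi|$. The bound is defined only when $J\ge1$, which we assume. We abbreviate
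$$c=\log\frac{2IJ}{\epsilon},\qquad q=\frac{\epsilon}{6IJ},\qquad t_n=\sqrt{\frac{\log(1/q)}{2n}},\qquad g(x)=\frac{e^x-1-x}{x^2}.$$

Besides the inequalities of Markov and Jensen, we use two textbook facts.

**Change of measure** (Donsker–Varadhan; see [5]). For probability measures $\rho,\nu$ and bounded measurable $f$,
$$\rho[f]\le \mathrm{KL}(\rho\|\nu)+\log\nu[e^f].\tag{1}$$

**Hoeffding's inequality** [6]. Let $\bar X$ be the average of $n$ independent $[0,1]$-valued variables, or of $n$ draws without replacement from a finite list in $[0,1]$. Then $\mathbf Ee^{\tau(\bar X-\mathbf E\bar X)}\le e^{\tau^2/(8n)}$ for all real $\tau$. In particular, each of the events $\bar X-\mathbf E\bar X>t_n$ and $\mathbf E\bar X-\bar X>t_n$ has probability at most $q$.

## 3 Empirical PAC-Bayes Bound via Risk Shells

An arbitrary, possibly randomized, training procedure maps $S$ to a posterior $\rho$. We then use fresh, independent randomness to draw a uniform mini-batch of $m$ examples from $S$, parameters $\theta_1,\dots,\theta_K\sim\rho$, and parameters $\tilde\theta_1,\dots,\tilde\theta_M\sim\pi$. The batch may be drawn without replacement, as in the proof in [4], or with replacement. Let $\hat r_m(\theta)$ be the average loss on the batch, and set
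$$\widehat{\rho[\hat r_m]}=\frac1K\sum_{i=1}^K\hat r_m(\theta_i),\qquad \hat Z_s=\frac1M\sum_{j=1}^Me^{-s\hat r_m(\tilde\theta_j)}.$$
With $\kappa=g(\lambda/(\zeta N))$, call a pair $(\lambda,\xi)$ *admissible* if
$$1\le\lambda\le2N,\qquad 0<\xi<\alpha,\qquad \frac{\alpha+\xi}{\alpha-\xi}\,\kappa\,\frac{\lambda}{\zeta N}<1 .$$

**Theorem 3.1** (Empirical PAC-Bayes Bound, stated in [4]). *With probability at least $1-\epsilon$, simultaneously for all admissible $(\lambda,\xi)$,*
$$\rho[R]\le\Big(1-\frac\xi\alpha\Big)^{-1}\Big(1-\frac{\alpha+\xi}{\alpha-\xi}\kappa\frac{\lambda}{\zeta N}\Big)^{-1}\Big\{\widehat{\rho[\hat r_m]}+\frac{\mathrm{KL}(\rho\|\pi)+\log\hat Z_{\xi\lambda}}{\lambda}+\delta\Big\},\tag{2}$$
*where*
$$\delta=t_K+(1+\xi)t_m+\frac1\lambda\log\Big(1+\frac{1-e^{-\xi\lambda}}{\hat Z_{\xi\lambda}}\,t_M\Big)+\frac{1+\xi/\alpha}{\lambda}\,c .$$

The statement in [4] also asks that $\xi<\zeta$, which we do not need.

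*Proof sketch.* Cut the parameter space into $J+1$ shells according to population risk, and let $w(\theta)$ be the prior mass of the shell containing $\theta$. The ordinary PAC-Bayes bound, with a prior proportional to $\pi/w$, has complexity term $\mathrm{KL}(\rho\|\pi)+\rho[\log w]+c$. The prior draws that land in the shell of $\theta$ show that $\hat Z_s\ge w(\theta)e^{-sR(\theta)/\alpha}$ for all $s$, up to explicit errors. Substituting this at $s=\xi\lambda$ and estimating $\rho[r_S]$ gives (2). Appendix A.1 contains the full proof, and Appendix A.2 changes one estimate to allow sampling with replacement. $\square$

Table 1 shows which parts of the earlier argument disappear.

Table 1: The two arguments, for mini-batches drawn without replacement.

| Task | Dong [4], following Catoni | This paper |
|---|---|---|
| Auxiliary priors | A Gibbs prior for each grid pair | One prior |
| PAC-Bayes inequalities | Both directions, from Bernstein's inequality | One direction, from $e^{-u}\le1-u+u^2/2$ |
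| Partition functions | Population, training, mini-batch and sampled versions | Sampled version only |
| Uniformity | Round $\lambda$ and $\xi$, and take a union bound over both grids for every estimate | Round $\lambda$, once |

The shell argument also avoids three gaps in [4, Appendix A.1]. The confidence allocation there yields $\log(6IJ/\epsilon)$ in the last term of $\delta$, whereas the theorem states $\log(2IJ/\epsilon)$. The rounding step needs a point of $\Xi$ in $[\xi,\xi/\alpha]$, and none exists when $\xi<\alpha^{J+1}$. Finally, a mini-batch estimate valid for one fixed $\theta$ is used inside an integral over all $\theta$.

## 4 Related Work

Localization is due to Catoni [2, 3], as is the idea of analyzing a prior that depends on the unknown $R$. Alquier [5] gives an introduction. Catoni's monograph [3] simplifies the earlier treatment by replacing Bernstein's inequality with a Bernoulli Laplace transform, but still proceeds by estimating a divergence from the Gibbs prior $\pi_{\exp(-\beta R)}$. Our Lemma A.1 is a standard consequence of its basic, non-localized inequality, and the geometric grid for $\lambda$ is also standard. The only earlier argument we know for the sampled bound (2) is the one in [4].

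Shell decompositions were introduced by Haussler, Kearns, Seung and Tishby [7]. The closest precedent for our method is the work of Langford and McAllester [8], who make a shell bound computable from the histogram of training errors. Langford's thesis [9] also considers sampling hypotheses to estimate that histogram. Geometric shells are the familiar peeling device of empirical process theory [10]. Bounding a partition function from below by a level set is likewise classical, and Maurer [11] uses it to study the Gibbs algorithm. Our contribution is the observation that a shell prior, compared directly with the sampled partition function, yields (2) for all $\xi$ at once.

## 5 Limitations and Broader Impacts

**Limitations.** We treat Theorem 3.1 of [4] and make no claim about that paper's wide-network theorem or its experiments. The posterior may use all of $S$, but it must be chosen before the evaluation batch and samples are drawn. The applications of Hoeffding's inequality in [4] require this too, and the example closing Appendix A shows that (2) can fail otherwise. The pair $(\lambda,\xi)$ may be chosen after seeing everything.

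**Broader Impacts.** A short proof makes a certificate easier to audit. It also gives a rule for implementations: report the bound on a batch drawn after training has ended.

## 6 Conclusions

The sampled localized bound follows from an ordinary PAC-Bayes bound for a prior that weights risk shells equally. The partition function serves only as an observable upper bound on shell masses, which is why the localization parameter needs no discretization.

## A Proofs and Formal Statements

### A.1 Proof of Theorem 3.1

In this subsection the batch is drawn without replacement. For completeness we first prove the ordinary PAC-Bayes bound.

**Lemma A.1** (Standard; cf. [3]). *Fix $\tau>0$, $\eta\in(0,1)$ and a probability measure $\nu$ that does not depend on $S$. With probability at least $1-\eta$, every $\rho$ satisfies*
$$\Big(1-\frac{\tau}{2N}\Big)\rho[R]\le\rho[r_S]+\frac{\mathrm{KL}(\rho\|\nu)+\log(1/\eta)}{\tau}.$$

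*Proof of Lemma A.1.* For $y=\tau/N$ and $u\in[0,1]$ we have $e^{-yu}\le1-y(1-y/2)u$. Hence $\mathbf Ee^{-y\ell(\theta;z)}\le e^{-y(1-y/2)R(\theta)}$. By independence and Fubini's theorem, $f=\tau[(1-y/2)R-r_S]$ satisfies $\mathbf E\,\nu[e^f]\le1$. Markov's inequality gives $\nu[e^f]\le1/\eta$ with probability at least $1-\eta$. Now apply (1). $\square$

*Proof of Theorem 3.1.* The bound is trivial when $\mathrm{KL}(\rho\|\pi)=\infty$, so we consider only finite divergence. Put
$$x=\frac{\lambda}{\zeta N},\qquad h(x)=xg(x)=\frac x2+\frac{x^2}6+\cdots,\qquad U_s=\hat Z_s+(1-e^{-s})t_M .$$
After clearing denominators and merging the two logarithms, (2) reads
$$\Big(1-h(x)-\big(1+h(x)\big)\frac\xi\alpha\Big)\rho[R]\le\widehat{\rho[\hat r_m]}+t_K+(1+\xi)t_m+\frac{\mathrm{KL}(\rho\|\pi)+\log U_{\xi\lambda}+c}{\lambda}+\frac{\xi c}{\alpha\lambda}.\tag{3}$$
Admissibility gives $h(x)<1<h(\log4)$, so $x<\log4$. The interval $[\lambda,\lambda/\zeta)$ therefore lies in $[1,2N)$, and so contains a point of $\Lambda\setminus\{2N\}$. In particular $I\ge2$, whence $c>\log4>\lambda/N$.

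**Weighting the Risk Shells Equally.** Let $b=R+1/N$, and partition the parameter space into
$$A_k=\{\alpha^{1-k}\le Nb<\alpha^{-k}\}\quad(1\le k\le J),\qquad A_{J+1}=\{Nb\ge\alpha^{-J}\}.$$
Set $w(\theta)=\pi(A_k)$ for $\theta\in A_k$. Let $n_+\le J+1\le2J$ be the number of shells of positive mass. Then $d\nu=d\pi/(n_+w)$ defines a probability measure that does not depend on $S$, and
$$\mathrm{KL}(\rho\|\nu)=\mathrm{KL}(\rho\|\pi)+\rho[\log w]+\log n_+ .$$
Apply Lemma A.1 with $\eta=\epsilon/I$ at each of the $I-1$ points $\tau\in\Lambda\setminus\{2N\}$. For a given $\lambda$, use the point in $[\lambda,\lambda/\zeta)$. Since $\tau/N\le x$, $\tau\ge\lambda$, and the numerator in the lemma is nonnegative, we get
$$\Big(1-\frac x2\Big)\rho[R]\le\rho[r_S]+\frac{\mathrm{KL}(\rho\|\pi)+\rho[\log w]+c}{\lambda}.\tag{4}$$

**Bounding Shell Masses by the Sampled Partition Function.** For $k\le J$, let $\hat p_k$ be the fraction of the draws $\tilde\theta_j$ that lie in $A_k$. Let $f_k(z)\in[0,1]$ be the average of $\ell(\tilde\theta_j;z)$ over those draws, with $f_k=0$ if there are none. Write $\mu_k$ for the mean of $f_k$ under $P$, and $\hat\mu_k$ for its mean over the batch.

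The batch indices are distinct and independent of $S$. So, conditionally on the prior draws, the batch is an i.i.d. sample from $P$. By Hoeffding's inequality, each of
$$\pi(A_k)\le\hat p_k+t_M,\qquad\hat\mu_k\le\mu_k+t_m\tag{5}$$
fails with probability at most $q$.

Assume (5) for all $k\le J$, and let $s\ge0$. In $\hat Z_s$, apply Jensen's inequality to the draws in $A_k$, and bound each remaining term from below by $e^{-s}$. This gives $\hat Z_s\ge e^{-s}+\hat p_k(e^{-s\hat\mu_k}-e^{-s})$. Since $0\le e^{-s\hat\mu_k}-e^{-s}\le1-e^{-s}$, it follows that
$$U_s\ge e^{-s}+(\hat p_k+t_M)\big(e^{-s\hat\mu_k}-e^{-s}\big)\ge\pi(A_k)\,e^{-s\hat\mu_k}.\tag{6}$$
On $A_k$ the function $b\ge 1/N$ varies by a factor of at most $1/\alpha$. Hence $\mu_k+1/N\le b(\theta)/\alpha$ for every $\theta\in A_k$, and therefore
$$\log w(\theta)\le\log U_s+s\Big(\frac{b(\theta)}{\alpha}+t_m\Big)\qquad\text{for all }s\ge0.\tag{7}$$
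This also holds on $A_{J+1}$, because $w\le1$, $U_s\ge e^{-s}$, and $b/\alpha\ge\alpha^{-J-1}/N>1$ there.

**Combining the Estimates.** So far, everything holds for all posteriors at once. For the trained posterior, each of
$$\rho[r_S]\le\rho[\hat r_m]+t_m,\qquad\rho[\hat r_m]\le\widehat{\rho[\hat r_m]}+t_K\tag{8}$$
fails with probability at most $q$. The first is Hoeffding's inequality, given $(S,\rho)$, for draws from the list $\rho[\ell(\cdot\,;z_i)]$, $i\le N$. The second is Hoeffding's inequality for the $\hat r_m(\theta_i)$, given also the batch.

The total failure probability of (4), (5) and (8) is at most
$$(I-1)\frac\epsilon I+(2J+2)q\le(I-1)\frac\epsilon I+6Jq=\epsilon .$$
Integrate (7) against $\rho$ at $s=\xi\lambda$, and insert the result and (8) into (4):
$$\Big(1-\frac x2-\frac\xi\alpha\Big)\rho[R]\le\widehat{\rho[\hat r_m]}+t_K+(1+\xi)t_m+\frac{\mathrm{KL}(\rho\|\pi)+\log U_{\xi\lambda}+c}{\lambda}+\frac{\xi}{\alpha N}.\tag{9}$$
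This is the sharper bound announced in Section 1. It implies (3), because $x/2\le h(x)$ and $1/N\le c/\lambda$. $\square$

### A.2 Mini-Batches Drawn with Replacement

Only the second estimate in (5) needed distinct indices. To replace it, condition on the prior draws. Apply Hoeffding's moment bound given $S$, and then average over $S$ using $e^{yu}\le1+(e^y-1)u$ for $u\in[0,1]$. For every $\tau>0$ this gives
$$\mathbf Ee^{\tau\hat\mu_k}\le\exp\Big(\frac{\tau^2}{8m}+\tau\big(1+h(\tau/N)\big)\mu_k\Big).$$
By Markov's inequality, except with probability $e^{-c}=3q$,
$$\hat\mu_k\le\inf_{\tau>0}\Big\{\big(1+h(\tau/N)\big)\mu_k+\frac{\tau}{8m}+\frac c\tau\Big\}\le\big(1+h(x)\big)\mu_k+\frac c\lambda+t_m .\tag{10}$$
The infimum needs no union bound, since the thresholds are deterministic under the conditioning. For the last inequality, take $\tau=\min\{\lambda,\sqrt{8mc}\}$.

Next we check that $c/\lambda\ge2/N$. Since $J\ge1$, we have $N\ge2$ and $\zeta^I<1/(2N)\le1/4$. The function $4^{1/y}\log(2y)$ increases for $y\ge2$, because its derivative has the sign of $y-\log4\cdot\log(2y)$, which is positive at $2$ and increasing from there. Hence
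$$c/\zeta>4^{1/I}\log(2I)\ge2\log4>2x,$$
as required.

Thus $d=c/\lambda-(1+h(x))/N$ is nonnegative. For $\theta\in A_k$, it follows that
$$\big(1+h(x)\big)\mu_k+\frac c\lambda=\big(1+h(x)\big)\Big(\mu_k+\frac1N\Big)+d\le\frac{b'(\theta)}{\alpha},$$
where $b'=(1+h(x))b+d=(1+h(x))R+c/\lambda$. By (6) and (10), inequality (7) holds with $b'$ in place of $b$. It still holds on $A_{J+1}$, since $b'\ge b$.

Inserting this version of (7) and (8) into (4), and using $x/2\le h(x)$, gives (3). The estimates now fail with total probability at most $(J+3J+2)q\le6Jq$, so the confidence level is unchanged. $\square$

### Discussion: Why the Batch Must Be Drawn after Training

Let $z$ be uniform on $\{1,\dots,2m\}$, let $\pi$ be uniform on $\{0,1\}^{2m}$, and let $\ell(\theta;z)=\theta_z$. Suppose $\rho$ were allowed to be $\pi$ conditioned on zero loss over the evaluation batch. Then
$$\widehat{\rho[\hat r_m]}=0,\qquad\mathrm{KL}(\rho\|\pi)\le m\log2,\qquad\rho[R]\ge\tfrac14 .$$
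Take $K=M=m$, $\lambda=m^2$ and $N=m^3$, with $\xi,\alpha,\zeta,\epsilon$ fixed. As $m\to\infty$, the right side of (2) has limit superior at most $0$. So (2) would fail with certainty for large $m$.
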